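# Strong Consistency of the Rubbery Polya Tree: A Sharp $L\sqrt{\log L}$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rubbery Polya tree (rPT) links the branching probabilities within each level of a Polya tree (PT) through a Markov beta process. With the usual centering, its posterior is known to be strongly consistent if the beta parameters $\alpha_m$ grow like $8^m$ and the truth is at finite Kullback–Leibler divergence from the centering measure. We determine how far both conditions can be relaxed. Let $f$ be the true density with respect to the centering measure. For the infinite tree, $\sum\alpha_m^{-1}<\infty$ is necessary, and we assume it. If the correlations between neighboring branching probabilities stay bounded away from one, the posterior is strongly consistent at every $f$. For arbitrary correlations, it is strongly consistent whenever $\int f\sqrt{\log^+f}<\infty$. This condition is sharp. Suppose that the correlations are not bounded away from one, and that the parameters are constant within levels and change by bounded factors between levels. Then every density that violates the condition has a rearrangement at which the posterior, along a subsequence, becomes asymptotically singular to the truth.

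Key words: Bayes nonparametrics, Markov beta process, maximal inequality, posterior inconsistency, real-rooted polynomial, tail free distribution.

## 1 Introduction

Tail free priors have been associated with posterior consistency since Freedman (1963) and Fabius (1964). Their posteriors learn the probabilities of every fixed level of the partition tree. Density estimation calls for more, namely consistency in total variation, also called strong consistency. This involves all levels of the tree at once.

For the Polya tree (PT) with parameters $\alpha_m$ at level $m$, Barron et al. (1999) proved strong consistency for $\alpha_m=8^m$, at densities with finite Kullback–Leibler divergence from the centering measure. Walker (2004) lowered the required growth to polynomial. Corrêa et al. (2025) give further sufficient conditions, and Castillo (2017) obtains rates for Hölder densities. See Ghosal and van der Vaart (2017) for a general account. All published results on strong consistency of the PT that we know of assume at least a finite Kullback–Leibler divergence.

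Nieto-Barajas and Müller (2012) introduced the rubbery Polya tree (rPT), in which neighboring branching probabilities borrow strength from each other through latent binomial variables of sizes $\delta_{mj}$. Along any one path of the tree the rPT has the same law as the PT. On this basis, their Corollary 2 transfers the conditions of Barron et al. (1999) to the rPT, whatever the $\delta_{mj}$. In their simulations, borrowing strength often helps, but it hurts at a density with a sharp spike.

We find the limits of that corollary. The rate $8^m$ can be replaced by $\sum\alpha_m^{-1}<\infty$, the condition of Kraft (1964) for absolute continuity, and by nothing weaker. The logarithm in the Kullback–Leibler condition can be replaced by its square root. Beyond this point the PT and the rPT behave differently. The PT is strongly consistent at every density, and so is the rPT with $\delta_{mj}=O(\alpha_m)$. An rPT with, say, $\alpha_m=m^2$ and $\delta_{mj}=m^3$ is inconsistent at some rearrangement of every density outside the class $L\sqrt{\log L}$. Spikes of arbitrarily small total mass then spoil the inference over almost the whole sample space.

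The space $L\sqrt{\log L}$ is a familiar endpoint in harmonic analysis. Tao and Wright (2001) found it for Marcinkiewicz multipliers by means of a square function estimate, which Bakas et al. (2024) reproved by duality. We use a probabilistic counterpart of that estimate. The main new ingredient is a pointwise bound of the nonlinear rPT posterior by a maximal function of the data. It holds for every data set and all $\delta_{mj}$, and it comes from the fact that the beta-binomial kernel preserves a class of real-rooted polynomials.

Section 2 gives the model and the main results. Section 3 studies the posterior within one level. Consistency is proved in Section 4 and inconsistency in Section 5. Section 6 closes with a discussion.

We write $|A|$ for Lebesgue measure, or for cardinality when $A$ is a set of integers, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The letter $C$ denotes a constant that may change from line to line.

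## 2 The model and main results

### 2.1 The rPT model

We use the standard centering. The partitions are given by the dyadic quantiles of a continuous distribution $F_0$, and the beta parameters equal $\alpha_m>0$ throughout level $m$. After transforming by $F_0$, the sample space is $(0,1]$, the centering measure is Lebesgue measure, and the cells of level $m$ are $B_{mj}=((j-1)2^{-m},j2^{-m}]$. If $F_0$ has density $f_0$, a true density $f^\star$ that vanishes where $f_0$ does becomes $f=(f^\star/f_0)\circ F_0^{-1}$. We write $P_f$ for the measure with density $f$.

Let $r_m(x)=1$ if $x$ is in the left half of its cell of level $m-1$, and $r_m(x)=-1$ otherwise. Ignoring a countable set, we identify $x$ with its sequence of signs. For a probability measure $P$, put $Y_{mj}=P(B_{m,2j-1}\mid B_{m-1,j})$ and $\theta_{mj}=2Y_{mj}-1$. We call the $\theta_{mj}$ the *biases* of $P$, and we set $\theta_m(x)=\theta_{mj}$ for $x\in B_{m-1,j}$. The cell of level $m$ containing $x$ has probability $2^{-m}\prod_{i\le m}\{1+r_i(x)\theta_i(x)\}$.

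Under the rPT prior the levels are independent. Within level $m$, $Y_{m1}\sim\mathrm{Be}(\alpha_m,\alpha_m)$ and the remaining variables form the Markov chain

$$Z_{mj}\mid Y_{mj}\sim\mathrm{Bin}(\delta_{mj},Y_{mj}),\qquad Y_{m,j+1}\mid Z_{mj}\sim\mathrm{Be}(\alpha_m+Z_{mj},\,\alpha_m+\delta_{mj}-Z_{mj}).$$

The $\delta_{mj}$ are non-negative integers, and $\delta_{mj}\equiv0$ gives the PT. The correlation of $Y_{mj}$ and $Y_{m,j+1}$ is $\delta_{mj}/(2\alpha_m+\delta_{mj})$.

Let $\mathbf X=(X_1,\ldots,X_n)$ be an i.i.d. sample from $f$. Under the posterior the levels remain independent, and level $m$ is updated by the likelihood $\prod_k\{1+r_m(X_k)\theta_m(X_k)\}$. Hence the predictive distribution $\hat P_n=\mathrm E(P\mid\mathbf X)$ has biases $\mathrm E(\theta_{mj}\mid\mathbf X)$. The posterior is *strongly consistent at* $f$ if $\mathrm E(\|P-P_f\|\mid\mathbf X)\to0$ almost surely.

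### 2.2 Main results

**Theorem 1** *Suppose that $\sum_m\alpha_m^{-1}<\infty$. The rPT posterior is strongly consistent at a density $f$ if at least one of the following holds:*

i. $\int f\sqrt{\log^+f}<\infty$;

ii. $\sup_{m,j}\delta_{mj}/\alpha_m<\infty$.

For the converse we need two definitions.

**Definition 1** An rPT is *regular* if $\delta_{mj}=\delta_m$ for all $j$, and the ratios $\alpha_{m+1}/\alpha_m$ and $(1+\delta_{m+1})/(1+\delta_m)$ are bounded away from zero and infinity.

**Definition 2** A density $f$ is a *rearrangement* of $g$ if $|\{f>t\}|=|\{g>t\}|$ for all $t$. The set $\mathcal R(g)$ of rearrangements is closed in $L^1$, and so is a complete metric space.

**Theorem 2** *Consider a regular rPT with $\sum_m\alpha_m^{-1}<\infty$ and $\sup_m\delta_m/\alpha_m=\infty$. Let $g$ be any density with $\int g\sqrt{\log^+g}=\infty$. For every $f$ in a dense $G_\delta$ subset of $\mathcal R(g)$, there are sample sizes $n_i\to\infty$ such that, under sampling from $f$,*

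$$\|\hat P_{n_i}-P_f\|\to1\quad\text{almost surely}.$$

By convexity, $\mathrm E(\|P-P_f\|\mid\mathbf X)$ then also tends to its largest possible value, one, along $n_i$. Corollary 2 below shows that strong consistency always fails when $\sum\alpha_m^{-1}=\infty$. Together these results give a characterization.

**Corollary 1** *A regular rPT is strongly consistent at every rearrangement of a density $g$ if and only if $\sum_m\alpha_m^{-1}<\infty$ and at least one of $\int g\sqrt{\log^+g}$ and $\sup_m\delta_m/\alpha_m$ is finite.*

**Example 1.** Take a normal centering measure and the default $\alpha_m=am^2$. With a constant $\delta$, as used by Nieto-Barajas and Müller (2012), the posterior is strongly consistent at every density on the real line. With arbitrary $\delta_{mj}$ it is strongly consistent at every bounded density with a finite mean, because $\log^+(f^\star/f_0)\le C(1+x^2)$. A finite Kullback–Leibler divergence would require a finite variance.

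**Example 2.** Let $g_p(x)\propto x^{-1}\{\log(e/x)\}^{-p}$ with $p>1$. Its Kullback–Leibler divergence from the uniform density is finite only for $p>2$. For $\alpha_m=m^2$ and $\delta_m=m^3$, the posterior is strongly consistent at all rearrangements of $g_p$ exactly when $p>3/2$. The same is true for $\alpha_m=8^m$ and $\delta_m=m8^m$, so fast growth of $\alpha_m$ does not prevent the failure.

### 2.3 Biases and total variation

Both theorems use the following standard comparison, of the kind developed by Kabanov et al. (1986). Let $\|\cdot\|_m$ denote total variation restricted to the cells of level $m$. It increases to $\|\cdot\|$ as $m\to\infty$.

**Lemma 1** *Let $P$ have biases $\theta_m$, let $Q$ have a density that is constant on the cells of level $M$, and put $V=\sum_{m>M}\theta_m^2$. For every $v>0$,*

$$1-Q(V\le v)-e^{-v/8}\ \le\ \|P-Q\|\ \le\ \|P-Q\|_M+Q(V>v)+\sqrt{e^v-1}.$$

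**Proof.** Under $Q$, each sign $r_m$ with $m>M$ is fair and independent of the earlier ones. Put $V_m=\sum_{M<i\le m}\theta_i^2$, which depends only on $r_1,\ldots,r_{m-1}$. Let $Z_m$ be the likelihood ratio of $P$ to $Q$ at level $m$.

Since $(\sqrt{1+t}+\sqrt{1-t})/2\le e^{-t^2/8}$, the process $Z_m^{1/2}e^{V_m/8}$, $m\ge M$, is a $Q$-supermartingale with mean at most one. Thus

$$1-\|P-Q\|_m=\mathrm E_Q\min(1,Z_m)\le Q(V_m\le v)+e^{-v/8}.$$

Letting $m\to\infty$ gives the lower bound.

For the upper bound, replace the level $M$ probabilities of $P$ by those of $Q$. This moves $P$ by at most $\|P-Q\|_M$, and now $Z_m=\prod_{M<i\le m}(1+r_i\theta_i)$. Define $Z_m'$ in the same way, with $\theta_i1\{V_i\le v\}$ in place of $\theta_i$. Then $\mathrm E_QZ_m'=1$, $\mathrm E_QZ_m'^2\le e^v$, and $Z_m'=Z_m$ on $\{V\le v\}$. Therefore $\mathrm E_Q(1-Z_m)^+\le Q(V>v)+\sqrt{e^v-1}$. $\diamond$

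## 3 Posterior properties within a level

In this section the level is fixed and we drop the index $m$.

### 3.1 The beta-binomial kernel

Let $K_\delta h(t)=\mathrm E\{h(\theta_{j+1})\mid\theta_j=t\}$ be the prior transition operator of a link of size $\delta$. It is reversible with respect to the weight $w(t)=(1-t^2)^{\alpha-1}$ on $(-1,1)$.

Let $\mathcal H$ be the set of polynomials $c\prod_i(1+u_it)$ with $c>0$ and $|u_i|\le1$. These are the polynomials that are positive on $(-1,1)$ and have only real zeros. The members of $\mathcal H$ of degree at most $d$, together with the zero polynomial, form a closed set. Each of them is a non-negative combination of the polynomials $(1+t)^a(1-t)^{d-a}$. For $0\le t<1$, define the score and its excess by

$$s_t(h)=(1-t^2)\frac{h'(t)}{h(t)},\qquad e_t(h)=\{s_t(h)-1-\alpha t\}^+.$$

**Lemma 2** *If $h\in\mathcal H$, then $K_\delta h\in\mathcal H$ and $\deg K_\delta h\le\deg h$. If moreover $\alpha\ge3$, then for $0\le t<1$,*

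$$e_t(K_\delta h)\le e^{-\alpha/(2\alpha+\delta)}\,e_t(h).$$

**Proof.** *Step 1: factorization.* The facts in this step are known; see Berens and Xu (1991) and Diaconis et al. (2008). By the beta and binomial moment formulas, $K_\delta t^k$ equals $\mu_k(\delta)t^k$ plus terms of lower degree, where

$$\mu_k(\delta)=\prod_{i=0}^{k-1}\frac{\delta-i}{2\alpha+\delta+i}.$$

By reversibility, the orthogonal polynomials $p_k$ of $w$ satisfy $K_\delta p_k=\mu_k(\delta)p_k$. They also satisfy $\mathcal Lp_k=-\lambda_kp_k$, where

$$\mathcal Lh=(1-t^2)h''-2\alpha th',\qquad\lambda_k=k(k+2\alpha-1).$$

For $d\ge1$ put $T_dh=h+\lambda_d^{-1}\mathcal Lh$. We have $\mu_k(d-1)=(1-\lambda_k/\lambda_d)\mu_k(d)$, and $\mu_k(d)\to1$ as $d\to\infty$. So for each polynomial $h$, coefficient by coefficient,

$$K_\delta h=\lim_{R\to\infty}T_{\delta+1}T_{\delta+2}\cdots T_Rh.\tag{1}$$

The operator $T_d$ never raises the degree, and it maps degree at most $d$ to degree at most $d-1$. Once $R\ge\deg h$, each $T_d$ in (1) therefore acts on a polynomial of degree at most $d$. It remains to study $T_dh$ for $h=\prod_{i=1}^d(1+u_it)$, where some $u_i$ may be zero.

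*Step 2: $T_dh\in\mathcal H$.* For $a+b=d$, differentiation gives

$$\lambda_dT_d\{(1+t)^a(1-t)^b\}=2a(a+\alpha-1)(1+t)^{a-1}(1-t)^b+2b(b+\alpha-1)(1+t)^a(1-t)^{b-1}.$$

Hence $T_dh>0$ on $(-1,1)$.

To show that its zeros are real, we may assume by closedness that $h$ has $d$ simple zeros, all in $|t|>1$. The polynomial $p_d$ has no zeros there. On $[1,\infty)$ put $W=(t^2-1)^\alpha p_d^2\,(h/p_d)'$. Then $W(1)=0$ and

$$W'=-\lambda_d(t^2-1)^{\alpha-1}p_d\,T_dh.$$

Suppose that $h$ has $k$ zeros in $(1,\infty)$. By Rolle's theorem $W$ has at least $k-1$ zeros there, besides the zero at $1$. So $T_dh$ has at least $k-1$ zeros there. The same argument applies on $(-\infty,-1)$. Thus $T_dh$ has at least $d-2$ real zeros. Its degree is at most $d-1$, so all its zeros are real. By (1), closedness and positivity of $K_\delta h$, we get $K_\delta h\in\mathcal H$.

*Step 3: the score.* Let $\alpha\ge3$. We claim that

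$$e_t(T_dh)\le(1-\alpha/\lambda_d)\,e_t(h).\tag{2}$$

For $d=1$ the left side is zero, since $T_1h$ is constant. Let $d\ge2$ and put

$$\sigma=1-t^2,\quad v_i=\frac{\sigma u_i}{1+u_it},\quad s=\sum_iv_i=s_t(h),\quad q=\sum_iv_i^2,\quad \tilde s=s_t(T_dh),\quad s^*=1+\alpha t.$$

We have $|v_i+t|\le1$, and therefore

$$\sum_iv_i^3\le(1-t)q,\qquad q+2ts\le d\sigma,\qquad s\le d(1-t).\tag{3}$$

Since $h''/h=(s^2-q)/\sigma^2$,

$$G:=\sigma\lambda_d\frac{T_dh}{h}=\sigma\lambda_d+s^2-q-2\alpha ts,$$

and $G>0$ by Step 2. Using $\sigma v_i'=-2tv_i-v_i^2$, we obtain

$$G(\tilde s-s)=\sigma G'+2tG=2\Big[\sum_iv_i^3+q\{(\alpha+1)t-s\}-ts^2-\alpha\sigma s\Big].$$

By (3), the right side is at most $2q(s^*-s)-2\alpha\sigma s\le2(q+\alpha\sigma)(s^*-s)$. Hence

$$\tilde s-s^*\le\kappa\,(s-s^*),\qquad\kappa=1-\frac{2(q+\alpha\sigma)}{G}.$$

As $\alpha\ge3$, (3) gives $3q+2\alpha ts\le\alpha d\sigma$. Consequently

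$$G\kappa\ge\sigma(\lambda_d-\alpha d-2\alpha)=\sigma\{d(d-1)+\alpha(d-2)\}\ge0.$$

This proves (2) when $s\le s^*$. When $s>s^*$, we have $s>0$ and $s^2\le d^2(1-t)^2\le\sigma\lambda_d$. Then $G\le2\sigma\lambda_d$ and $\kappa\le1-\alpha/\lambda_d$, which again gives (2).

The lemma follows from (1), (2) and

$$\sum_{d>\delta}\frac1{\lambda_d}\ge\sum_{d>\delta}\frac{1}{(d+2\alpha-1)(d+2\alpha)}=\frac1{2\alpha+\delta}.\qquad\diamond$$

### 3.2 Updating the rubbery Polya tree

Let $a_j$ and $b_j$ be the numbers of observations in the left and right halves of the $j$th parent cell. Put $N_j=a_j+b_j$ and $D_j=a_j-b_j$. Fix $\rho\le1$ such that $\rho\ge e^{-\alpha/(2\alpha+\delta_j)}$ for all $j$; the choice $\rho=1$ is always allowed. Define

$$\Lambda_j=\max_{I\ni j}\frac{\big|\sum_{i\in I}\rho^{|i-j|}D_i\big|}{\alpha+\sum_{i\in I}\rho^{|i-j|}N_i},\tag{4}$$

where $I$ ranges over intervals of indices.

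**Proposition 1** *For every data set, the marginal posterior density of $\theta_j$ is proportional to $wh$ for some $h\in\mathcal H$ of degree at most $n$. If $\alpha\ge3$, then*

$$\{\mathrm E(\theta_j^2\mid\mathbf X)\}^{1/2}\le2\Lambda_j+4\alpha^{-1/2}.$$

**Proof.** Let $\ell_j(t)=(1+t)^{a_j}(1-t)^{b_j}$. By the Markov property and reversibility, the posterior density $\pi$ of $\theta_j$ is proportional to $w\,\ell_j\,h_j^-h_j^+$. Here $h_1^-=1$ and $h_{i+1}^-=K_{\delta_i}(\ell_ih_i^-)$, and $h_j^+$ is defined by the same recursion from the right end. The first assertion follows from Lemma 2.

Scores add under multiplication, and $s_t(\ell_i)=D_i-tN_i$. Lemma 2 therefore gives

$$e_t(h_{i+1}^-)\le\rho\{e_t(h_i^-)+D_i-tN_i\}^+.$$

By induction, $e_t(h_j^-)\le\max_{k\le j}\sum_{k\le i<j}\rho^{j-i}(D_i-tN_i)$, where the empty sum is zero. The analogous bound holds for $h_j^+$. Since $s_t(w)=-2(\alpha-1)t$, we get

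$$s_t(\pi)\le2+2t+\max_{I\ni j}\sum_{i\in I}\rho^{|i-j|}(D_i-tN_i).$$

At $t=\Lambda_j$, which is less than one, the right side is at most $4+\alpha\Lambda_j$.

Members of $\mathcal H$ are log-concave on $(-1,1)$, so $(\log\pi)''\le-2(\alpha-1)\le-4\alpha/3$. Let $t_0$ be the mode of $\pi$. If $\Lambda_j\le1/2$, then $(\log\pi)'(\Lambda_j)\le\frac43(4+\alpha\Lambda_j)$, and hence $t_0\le2\Lambda_j+4/\alpha$. If $\Lambda_j>1/2$ this bound is trivial. Exchanging all $a_i$ with $b_i$ gives the same bound for $-t_0$.

Finally, integration by parts gives

$$1=-\int(t-t_0)\pi'(t)\,\mathrm dt\ge\frac{4\alpha}3\int(t-t_0)^2\pi(t)\,\mathrm dt.$$

Since $4/\alpha+\{3/(4\alpha)\}^{1/2}\le4\alpha^{-1/2}$, the result follows. $\diamond$

In words, however strong the dependence, the posterior bias at a node is controlled by the largest empirical bias over windows containing that node.

**Corollary 2** *If $\sum_m\alpha_m^{-1}=\infty$, then for every data set the posterior is concentrated on measures singular to Lebesgue measure.*

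**Proof.** By the first part of Proposition 1, $Y_{mj}$ is a posteriori a mixture of the laws $\mathrm{Be}(\alpha_m+k,\alpha_m+n-k)$. Under each of these, $\mathrm E(2Y-1)^2\ge(2\alpha_m+n+1)^{-1}$. For fixed $x$, the variables $\theta_m(x)^2$ are thus independent and bounded, and their means have an infinite sum. So $\sum_m\theta_m(x)^2=\infty$ almost surely. Now apply Fubini's theorem and the lower bound of Lemma 1, with $M=0$ and $v\to\infty$. $\diamond$

## 4 Posterior consistency

### 4.1 Auxiliary bounds

Write $\langle g\rangle_m$ for the function obtained by averaging $g$ over the cells of level $m$. Put

$$\Phi(s,t)=\tfrac{1+s}2\log(1+t)+\tfrac{1-s}2\log(1-t).$$

Pinsker's inequality for two coins reads

$$\Phi(s,s)-\Phi(s,t)\ge(s-t)^2/2.\tag{5}$$

Suppose that $X$ has a density $g$ with biases $\psi_m$, and that $\tau$ is a stopping time of the signs with $\langle g\rangle_{m\wedge\tau}\le b$ for all $m$. We have $\log\langle g\rangle_m=\sum_{i\le m}\log(1+r_i\psi_i)$. By (5), the $i$th term has conditional mean at least $\psi_i^2/2$ given the earlier signs. Hence

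$$\mathrm E\sum_{m\le\tau}\psi_m(X)^2\le2\log b.\tag{6}$$

The next lemma plays the role of the square function estimate of Tao and Wright (2001).

**Lemma 3** *Let $\int f\sqrt{\log^+f}<\infty$. Let $X\sim f$ and, given $X$, let $U$ be uniform on $(0,f(X))$. Put $\psi_m=\mathrm E\{r_m(X)\mid U,r_1(X),\ldots,r_{m-1}(X)\}$. Then $\mathrm E(\sum_m\psi_m^2)^{1/2}<\infty$.*

**Proof.** The variable $U$ has density $\mu(u)=|\{f>u\}|$. Given $U=u$, $X$ is uniform on $\{f>u\}$. By (6) and Jensen's inequality, the expectation is at most $\int_0^\infty\mu\{2\log(1/\mu)\}^{1/2}\,\mathrm du$.

Where $\mu(u)<(1+u)^{-4}$, the integrand is at most $(2\mu)^{1/2}\le\sqrt2(1+u)^{-2}$. The rest of the integral is at most

$$\sqrt8\int_0^\infty\mu(u)\sqrt{\log(1+u)}\,\mathrm du\le\sqrt8\int f\sqrt{\log(1+f)}<\infty.\qquad\diamond$$

We use three published inequalities. For $z\in\mathbb R^n$ let $z^*(k)=\max_{J\ni k}|J|^{-1}\sum_{i\in J}|z(i)|$, where $J$ ranges over intervals of integers. The Hardy–Littlewood inequality states that $\sum_kz^*(k)^2\le C\sum_kz(k)^2$. The weak type inequality of Fefferman and Stein (1971), applied to step functions, states that for any vectors $z_1,z_2,\ldots$,

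$$\Big|\Big\{k:\sum_mz_m^*(k)^2>\varepsilon\Big\}\Big|\le C\varepsilon^{-1/2}\sum_k\Big\{\sum_mz_m(k)^2\Big\}^{1/2}.\tag{7}$$

Finally, a convex $L$-Lipschitz function of independent variables in $[-2,2]$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/(32L^2)}$ (Boucheron et al., 2013, Theorem 6.10).

**Lemma 4** *Let $\xi_1,\ldots,\xi_n$ be independent and centered, with $|\xi_i|\le2$. For $\alpha\ge1$ put*

$$S=\sum_{k=1}^n\max_{J\ni k}\frac{(\sum_{i\in J}\xi_i)^2}{(\alpha+|J|)^2}.$$

*Then $\mathrm Ee^{cS}\le e^{Cn/\alpha}$ for absolute constants $c,C>0$.*

**Proof.** Fix $k$ and consider the intervals with $2^l\alpha\le\alpha+|J|<2^{l+1}\alpha$. By Doob's inequality on each side of $k$, the maximum over these intervals has mean at most $C2^{-l}/\alpha$. Summing over $l\ge0$ and $k$ gives $\mathrm ES\le Cn/\alpha$.

The function $\sqrt S$ is a seminorm of $\xi$. The Hardy–Littlewood inequality gives $S\le C\sum\xi_i^2$, and the Cauchy–Schwarz inequality gives $S\le n(4\alpha)^{-1}\sum\xi_i^2$. So $\sqrt S$ is convex and $L$-Lipschitz with $L^2=C\min(1,n/\alpha)$.

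The variable $Z=\{(\sqrt S-\mathrm E\sqrt S)^+\}^2$ is therefore stochastically smaller than an exponential variable with mean $32L^2$. For a small absolute constant $c$,

$$\mathrm Ee^{2cZ}\le(1-64cL^2)^{-1}\le e^{Cn/\alpha}.$$

Since $S\le2\,\mathrm ES+2Z$, the lemma follows. $\diamond$

The observations cut $(0,1]$ into $n+1$ gaps, whose $P_f$-masses $g_i$ are uniform spacings. Representing them as normalized exponential variables and using fourth moments gives $\Pr(n\sum g_i^2>3)=O(n^{-2})$. By the Borel–Cantelli lemma and the Cauchy–Schwarz inequality, almost surely for all large $n$,

$$\text{every union of at most $k$ gaps has $P_f$-mass at most }(3k/n)^{1/2}.\tag{8}$$

### 4.2 Proof of Theorem 1

Take $\rho=1$ in case (i). In case (ii) take $\rho=\exp\{-1/(2+\sup\delta_{mj}/\alpha_m)\}<1$. Let $\Lambda_m(x)$ be the quantity (4) for level $m$ and the parent cell containing $x$. Put $A_M=\sum_{m>M}\alpha_m^{-1}$. We only consider $M$ so large that $\alpha_m\ge3$ for $m>M$.

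For data-dependent functions $G=(G_m)$ define

$$\Delta(G,\varepsilon)=\lim_{M\to\infty}\limsup_{n\to\infty}P_f\Big\{x:\sum_{m>M}G_m(x)^2>\varepsilon\Big\}.$$

*Step 1: it suffices to show that $\Delta(\Lambda,\varepsilon)=0$ almost surely for each $\varepsilon>0$.* Let $Q_M$ have density $\langle f\rangle_M$, and let $V=\sum_{m>M}\theta_m^2$. Lemma 1 gives

$$\|P-P_f\|\le2\|Q_M-P_f\|+\|P-P_f\|_M+P_f(V>v)+\sqrt{e^v-1}.$$

The first term tends to zero as $M\to\infty$, by martingale convergence. For fixed $M$, the posterior mean of the second term tends to zero almost surely. Indeed, the level $M$ probabilities have the posterior of a finite multinomial model with a prior of full support, and such a posterior is consistent (Freedman, 1963). For the third term, Proposition 1 and Markov's inequality give

$$\mathrm E\{P_f(V>v)\mid\mathbf X\}\le P_f\Big(\sum_{m>M}\Lambda_m^2>\varepsilon\Big)+\frac{8\varepsilon+32A_M}{v}.$$

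Now let $n\to\infty$, $M\to\infty$, $\varepsilon\to0$ and $v\to0$, in this order.

*Step 2: decomposition of the signs.* In case (i), take $U$ and $\psi_m$ from Lemma 3 and set $\tau=\infty$. In case (ii), let $U$ be constant, so that $\psi_m$ is the bias of $f$ at $X$. In that case fix $b>1$ and set $\tau=\inf\{m:\langle f\rangle_m(X)>b\}$, so that $\langle f\rangle_{m\wedge\tau}\le2b$. In both cases write

$$r_m(X)=\xi_m+\psi_m'+\psi_m'',\qquad\xi_m=r_m(X)-\psi_m,\quad\psi_m'=\psi_m1\{m\le\tau\},\quad\psi_m''=\psi_m1\{m>\tau\}.$$

By Lemma 3 or by (6),

$$\mathrm E\Big(\sum_m\psi_m'^2\Big)^{1/2}<\infty.\tag{9}$$

Apply this decomposition to i.i.d. pairs $(X_k,U_k)$, and regard $\xi_m,\psi_m',\psi_m''$ as vectors indexed by $k$.

For $z\in\mathbb R^n$, let $\Lambda_m[z]$ be (4) with $D_i$ replaced by the sum of $z(k)$ over the observations in the $i$th parent cell. Let $\Gamma_m[z]$ be the same quantity with $\rho=1$. That is,

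$$\Gamma_m[z](x)=\max_{I\ni x}\frac{|\sum_{k:X_k\in I}z(k)|}{\alpha_m+N(I)},$$

where $I$ ranges over unions of consecutive cells of level $m-1$ and $N(I)$ counts the observations in $I$. The weights $\rho^{|i-j|}1_I(i)$ in (4) are an average of indicators of intervals containing $j$. Hence $\Lambda_m[z]\le\Gamma_m[z]$, and

$$\Delta(\Lambda,9\varepsilon)\le\Delta(\Gamma[\xi],\varepsilon)+\Delta(\Gamma[\psi'],\varepsilon)+\Delta(\Lambda[\psi''],\varepsilon).\tag{10}$$

*Step 3: the first two terms of (10) vanish.* If $x$ lies in a gap, any interval containing $x$ and some observation contains an observation at an end of that gap. So if $\sum_{m>M}\Gamma_m[z_m]^2$ exceeds $\varepsilon$ at $x$, it exceeds $\varepsilon/2$ at one of those observations. By (8), it is enough to show that the proportion of observations at which the sum exceeds $\varepsilon/2$ vanishes as $n\to\infty$ and then $M\to\infty$.

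For $\xi$, condition on all the $U_k$ and on the first $m-1$ signs of all the $X_k$. The variables $\xi_m(k)$ are then independent and centered. Order them by their cell of level $m-1$, breaking ties by $k$. This order is fixed by the conditioning, so Lemma 4 bounds the conditional exponential moment of $S_m=\sum_k\Gamma_m[\xi_m](X_k)^2$. Moreover, $S_m$ depends only on the $U_k$ and the first $m$ signs. Iterating over the levels gives

$$\mathrm E\exp\Big(c\sum_{m>M}S_m\Big)\le e^{CnA_M}.$$

By the Borel–Cantelli lemma, $\limsup_nn^{-1}\sum_{m>M}S_m\le CA_M$ almost surely. The limiting proportion is thus at most $CA_M/\varepsilon$, which tends to zero.

For $\psi'$, order the observations by value, an order that is common to all levels. Then $\Gamma_m[\psi_m'](X_k)\le(\psi_m')^*(k)$. By (7) and the strong law of large numbers, the limiting proportion is at most

$$C\varepsilon^{-1/2}\,\mathrm E\Big(\sum_{m>M}\psi_m'^2\Big)^{1/2}.$$

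This tends to zero by (9). Since $\psi''=0$ in case (i), that case is proved.

*Step 4: the last term of (10) in case (ii).* We use the Calderón–Zygmund method. The set $\Omega=\{\tau<\infty\}$ is a disjoint union of cells $J$, with $|J|=2^{-\tau}$ on $J$, and $|\Omega|\le1/b$. Let $\Omega^*$ be the union of the concentric triples of these cells, so that $|\Omega^*|\le3/b$.

Fix $\eta>0$, and let $E$ be the union of all cells $B$, of any level, with $1+N(B)<\eta n|B|$. The maximal such cells are disjoint, and each meets at most $1+N(B)$ gaps. So $E$ meets at most $\eta n$ gaps, and $P_f(E)\le\sqrt{3\eta}$ for large $n$ by (8).

For $x\notin E$, every denominator in (4) is at least $\eta n2^{-(m-1)}$. Let $d_m(x,y)$ be the distance between the indices of the level $m-1$ cells of $x$ and $y$. Then for $x\notin E$,

$$\sum_{m>M}\Lambda_m[\psi_m''](x)\le W(x):=\frac1{\eta n}\sum_{k:X_k\in\Omega}\ \sum_{m>\tau(X_k)}2^{m-1}\rho^{\,d_m(x,X_k)}.$$

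If $x\notin\Omega^*$ and $m-1=\tau(X_k)+l$, then $d_m(x,X_k)\ge2^l$. Consequently

$$\int_{(0,1]\setminus\Omega^*}W\le\frac{C_\rho N(\Omega)}{\eta n},\qquad C_\rho=2\sum_{l\ge0}\sum_{d\ge2^l}\rho^d<\infty.$$

Let $\omega(u)=\sup\{P_f(A):|A|\le u\}$, which tends to zero with $u$. Almost surely $N(\Omega)/n\to P_f(\Omega)\le\omega(1/b)$. Markov's inequality applied to $\{W>\sqrt\varepsilon\}$ now gives

$$\Delta(\Lambda,9\varepsilon)\le\Delta(\Lambda[\psi''],\varepsilon)\le\sqrt{3\eta}+\omega\Big(\frac4b+\frac{C_\rho\,\omega(1/b)}{\eta\sqrt\varepsilon}\Big).$$

The left side depends on neither $b$ nor $\eta$. Letting $b\to\infty$ and then $\eta\to0$ along sequences completes the proof. $\diamond$

## 5 Posterior inconsistency

The idea of the construction is as follows. A spike of height $2^k$ and mass $w$ can bias about $k$ consecutive levels. If the posterior pools the data over a region of mass $a$, the whole region inherits a bias of about $w/a$ at each of these levels. By Lemma 1, inference in the region fails once $k(w/a)^2$ is large. A spike can thus spoil a region of mass of order $w\sqrt k$, and these masses have an infinite sum exactly when $\int f\sqrt{\log^+f}=\infty$.

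Throughout this section the prior satisfies the assumptions of Theorem 2.

### 5.1 Rearranging the spikes

Give $(0,1]\times\{-1,1\}^L$ the uniform probability measure. For a density $F$ on this space put

$$\bar F(x)=\int F(x,u)\,\mathrm du,\qquad\phi_l(x)=\frac1{\bar F(x)}\int u_lF(x,u)\,\mathrm du,$$

with $\phi_l=0$ where $\bar F=0$. We regard a density $f(x)$ as a function on the product space too.

**Lemma 5** *Let $f$ be a density with $\int f\sqrt{\log^+f}=\infty$, and let $\eta,R>0$. There are an integer $L$ and a density $F$, with the same distribution of values as $f$, such that*

$$\iint|F-f|<\eta\qquad\text{and}\qquad\int_{\{\sum_l\phi_l^2<R\}}\bar F<\eta.$$

**Proof.** Choose $b\ge1$ with $\int_{\{f>b\}}f<\eta/2$. Put $A=\{f\le b\}$, $E_k=\{2^k<f\le2^{k+1}\}$ and $c=(8b\sqrt R)^{-1}$. Take $k_0$ with $2^{k_0}\ge2b$ and $c\sqrt{k_0}\ge2$. For $k\ge k_0$ define the integer $L_k\ge k$ by

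$$c\,2^k\sqrt k\le2^{L_k}<2c\,2^k\sqrt k.$$

The assumption on $f$ gives $\sum_k2^{L_k}|E_k|=\infty$. So $A$ can be split into finitely many sets $A_k$, $k\ge k_0$, with $|A_k|\le2^{L_k}|E_k|$. Let $L$ be the largest of the corresponding $L_k$.

The set $S_k=A_k\times\{u:u_1=\cdots=u_{L_k}=1\}$ has measure at most $|E_k|$. Choose $S_k'\subset E_k\times\{-1,1\}^L$ of the same measure. All the sets $S_k$ and $S_k'$ are disjoint. Define $F$ by exchanging the values of $f$ on $S_k$ and $S_k'$ through a measure preserving bijection, defined up to null sets. The distribution of values is unchanged, and $\iint|F-f|\le2\int_{\{f>b\}}f<\eta$.

For almost every $x\in A_k$, the added mass $w(x)=\bar F(x)-f(x)$ satisfies

$$\frac1{4c\sqrt k}\le2^{k-1-L_k}\le w(x)\le2^{k+1-L_k}\le1.$$

For $l\le L_k$ we get $\phi_l(x)=w(x)/\{f(x)+w(x)\}\ge(8bc\sqrt k)^{-1}=(R/k)^{1/2}$. Hence $\sum_l\phi_l^2\ge R$ almost everywhere on $A$. Outside $A$ we have $\bar F\le f$, which gives the last assertion. $\diamond$

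We now insert the coordinates $u$ deep in the tree. Let $x^{(M)}$ be the point obtained from $x$ by deleting the signs $r_{M+1},\ldots,r_{M+L}$, and put

$$f^M(x)=F\big(x^{(M)},r_{M+1}(x),\ldots,r_{M+L}(x)\big).$$

This change of variables preserves measure. So $f^M\in\mathcal R(f)$, and $x^{(M)}$ has density $\bar F$ when $x$ has density $f^M$. The points $x$ and $x^{(M)}$ lie in the same cell of level $M$. Therefore

$$\int|f^M-f|\le\iint|F-f|+2\int|f-\langle f\rangle_M|<\eta\quad\text{for large }M.\tag{11}$$

For the same reason, if $\chi$ is constant on the cells of level $M$ and $|\chi|<1$, then

$$\int f^M\log(1+r_{M+l}\chi)=\int\bar F\,\Phi(\phi_l,\chi).\tag{12}$$

### 5.2 Pooling in the posterior

Let $M\to\infty$ along a sequence on which $\delta_M/\alpha_M\to\infty$. Note that $\alpha_m\to\infty$. By regularity, for each fixed $l$ we have $\delta_{M+l}/\alpha_{M+l}\to\infty$, and $\delta_{M+l}/\delta_M$ stays bounded away from zero and infinity.

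**Proposition 2** *Fix $F$, $l\le L$ and $\zeta>0$. For every sufficiently small $\kappa>0$ the following holds. If $\mathbf X$ is a sample of size $n=\lceil\kappa2^M\delta_M\rceil$ from $f^M$, then with probability tending to one,*

$$\mathrm E\Big\{\int f^M(x)\,\big|\theta_{M+l}(x)-\phi_l(x^{(M)})\big|\,\mathrm dx\ \Big|\ \mathbf X\Big\}\le\zeta.$$

**Proof.** Put $m=M+l$ and $J=2^{m-1}$, and write $\alpha,\delta,\theta,r,\phi$ for $\alpha_m,\delta_m,\theta_m,r_m,\phi_l$. For large $M$, the ratio $n/(J\delta)$ lies between two fixed positive multiples of $\kappa$. For fixed $\kappa$, the quantities $J\alpha$, $J\log\delta$ and $\delta$ are thus all $o(n)$.

*Step 1: the prior density.* Let $b_z(y)$ be the $\mathrm{Bin}(\delta,y)$ probability of $z$. The transition density of the chain $(Y_{mj})_j$ is

$$\{y'(1-y')\}^{\alpha-1}\sum_{z=0}^\delta c_z\,b_z(y)b_z(y'),\qquad c_z^{-1}=\binom\delta zB(\alpha+z,\alpha+\delta-z).$$

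For $\alpha\ge1$ we have $c_z^{-1}\le\int b_z\le1$ and $\Gamma(\alpha+z)\ge\Gamma(\alpha)z!$. Since $\alpha=o(\delta)$, Stirling's formula gives

$$1\le c_z\le\frac{\Gamma(2\alpha+\delta)}{\delta!\,\Gamma(\alpha)^2}=e^{o(\delta)}.$$

The sum $\sum_zb_z(y)b_z(y')$ is the probability that two independent binomial variables coincide. By Hoeffding's inequality it is at most $e^{-\delta(y-y')^2}$. For $y,y'$ in a fixed compact subinterval of $(0,1)$ it is at least $(\delta+1)^{-1}e^{-C\delta|y-y'|}$. To see this, keep only the term that maximizes $b_z(y)$ and use $|(\log b_z)'|\le C\delta$.

The initial beta density is at most $e^{O(\alpha)}$, and at least $e^{-O(\alpha)}$ on compact subintervals. So the prior density $p$ of $\theta\in(-1,1)^J$ satisfies

$$p(\theta)\le\exp\Big\{o(n)-\frac\delta4\sum_j(\theta_{j+1}-\theta_j)^2\Big\},\tag{13}$$

and, uniformly on $[-a,a]^J$ for each fixed $a<1$,

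$$p(\theta)\ge\exp\Big\{-o(n)-C_a\delta\sum_j|\theta_{j+1}-\theta_j|\Big\}.\tag{14}$$

*Step 2: the normalizing constant.* Put $\ell(\theta)=n^{-1}\sum_k\log\{1+r(X_k)\theta(X_k)\}$ and $H=\int\bar F\,\Phi(\phi,\phi)\ge0$. Fix a dyadic step function $\chi$ with $|\chi|<1$. By (14), the cube $\{\sup|\theta-\chi|\le1/\delta\}$ has prior mass $e^{-o(n)}$. By (12) and Chebyshev's inequality, $\ell(\theta)\to\int\bar F\,\Phi(\phi,\chi)$ in probability, uniformly on this cube.

This limit can be made arbitrarily close to $H$. Indeed, $\chi$ can approximate $a\phi$ for any $0<a<1$, and $\Phi(\phi,a\phi)\ge a\Phi(\phi,\phi)$ by concavity. Hence

$$\int e^{n\ell(\theta)}p(\theta)\,\mathrm d\theta\ge e^{n\{H-o_p(1)\}}.\tag{15}$$

*Step 3: $\theta$ is nearly constant on the cells of level $M$.* Since $\ell\le\log2<1$, (13) and (15) show that the set

$$\mathcal S=\Big\{\theta:\ \delta\sum_j(\theta_{j+1}-\theta_j)^2\le4n\Big\}$$

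has posterior mass tending to one in probability. Put $\bar\theta=\langle\theta\rangle_M$. On $\mathcal S$,

$$\int|\theta-\bar\theta|\le2^{l-1}J^{-1}\sum_j|\theta_{j+1}-\theta_j|\le2^l\{n/(J\delta)\}^{1/2}\le C_l\sqrt\kappa.$$

The densities $f^M$ all have the same distribution of values, so they are uniformly integrable. Given $\gamma\in(0,1)$, every sufficiently small $\kappa$ therefore gives $\int f^M|\theta-\bar\theta|\le\gamma^2$ on $\mathcal S$.

*Step 4: the value of $\bar\theta$.* The function $\log(1+\gamma+r\theta)$ is constant on the $2J$ cells of level $m$, and it is bounded uniformly in $\theta$. The expected $\ell^1$ error of the empirical frequencies of these cells is at most $(2J/n)^{1/2}\to0$. Also, $t\mapsto\log(1+\gamma+t)$ is $\gamma^{-1}$-Lipschitz on $[-1,1]$. Using (12) and (5), we obtain, uniformly on $\mathcal S$,

$$\begin{aligned}\ell(\theta)&\le\int f^M\log(1+\gamma+r\theta)+o_p(1)\\&\le2\gamma+\int\bar F\,\Phi\Big(\phi,\frac{\bar\theta}{1+\gamma}\Big)+o_p(1)\\&\le2\gamma+H-\frac12\int\bar F\Big(\phi-\frac{\bar\theta}{1+\gamma}\Big)^2+o_p(1).\end{aligned}$$

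By (15), the part of $\mathcal S$ on which the last integral exceeds $6\gamma$ has posterior mass tending to zero in probability. On the rest of $\mathcal S$,

$$\int f^M(x)|\theta(x)-\phi(x^{(M)})|\,\mathrm dx\le\gamma^2+\int\bar F|\bar\theta-\phi|\le\gamma^2+\gamma+\sqrt{6\gamma}.$$

The left side never exceeds $2$. It remains to choose $\gamma$ so that the right side is less than $\zeta/2$. $\diamond$

### 5.3 Proof of Theorem 2

We use a category argument, as Freedman (1965) did for discrete models. Let $\mathcal O_i$ be the set of $f\in\mathcal R(g)$ such that, for some $n\ge i$,

$$P_f^n\big(\|\hat P_n-P_f\|>1-2^{-i}\big)>1-2^{-i}.$$

For fixed $n$, $\hat P_n$ is a fixed function of the data, while $P_f$ and $P_f^n$ depend continuously on $f$ in total variation. As both inequalities are strict, $\mathcal O_i$ is open.

To see that it is dense, take $f\in\mathcal R(g)$ and $0<\eta<2^{-i}/5$. Choose $R>4$ with $e^{-R/32}<\eta$, and take $F$ and $L$ from Lemma 5. Apply Proposition 2 to $l=1,\ldots,L$, with $\zeta=\eta/L$ and a common $\kappa$. By Jensen's inequality, with probability tending to one the biases $\hat\theta_m$ of $\hat P_n$ satisfy

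$$\int f^M(x)\sum_{l=1}^L\big|\hat\theta_{M+l}(x)-\phi_l(x^{(M)})\big|\,\mathrm dx\le\eta.$$

On this event, the sum exceeds one on a set of $P_{f^M}$-mass at most $\eta$. By Lemma 5, $\sum_l\phi_l(x^{(M)})^2\ge R$ outside a set of $P_{f^M}$-mass at most $\eta$. Since $(\sqrt R-1)^2>R/4$, the function $\hat V=\sum_{m>M}\hat\theta_m^2$ satisfies $P_{f^M}(\hat V\le R/4)\le2\eta$.

Let $Q$ have density $\langle f\rangle_M$. By (11), $\|Q-P_{f^M}\|\le\eta$ for large $M$. Lemma 1 now gives

$$\|\hat P_n-P_{f^M}\|\ge\|\hat P_n-Q\|-\eta\ge1-4\eta-e^{-R/32}>1-2^{-i}.$$

So $f^M\in\mathcal O_i$ for large $M$ in our sequence, and $\int|f^M-f|<\eta$. As $\eta$ can be arbitrarily small, $\mathcal O_i$ is dense.

By Baire's theorem, $\bigcap_i\mathcal O_i$ is a dense $G_\delta$ subset of $\mathcal R(g)$. For $f$ in this set, let $n_i\ge i$ be a sample size that witnesses $f\in\mathcal O_i$. The Borel–Cantelli lemma gives $\|\hat P_{n_i}-P_f\|\to1$ almost surely. $\diamond$

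## 6 Discussion

The PT and the rPT assign the same prior law to the probability of each cell, yet they need not be strongly consistent at the same densities. For regular trees with $\sum\alpha_m^{-1}<\infty$, they differ exactly when the correlation between neighbors is not bounded away from one. Even then the difference is confined to densities outside $L\sqrt{\log L}$, and no weaker condition on the distribution of the values of $f$ excludes it.

Theorems 1 and 2 also hold for the finite tree stopped at level $\lfloor\log_2n\rfloor$, which is the usual rule of thumb. In Theorem 1, truncation only sets further biases to zero. In Theorem 2, the levels used are at most $M+L$, and $\log_2n-M\to\infty$. Theorem 1(ii) also covers a hyperprior on a common $\delta$ with finite support, such as the truncated geometric prior of Nieto-Barajas and Müller (2012), since the posterior is then a mixture of finitely many consistent posteriors.

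The inconsistency needs both growing dependence and an unbounded, irregularly arranged density ratio $f^\star/f_0$. Theorem 2 concerns typical rearrangements, in the sense of category, and a subsequence of sample sizes. It does not decide what happens at each particular density outside $L\sqrt{\log L}$, such as the Cauchy density under normal centering. Nor does it cover sequences $\delta_{mj}$ that are not regular. These cases remain open.
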